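# Measuring the Clustering Strength of a Power-Law Network from a Sample: The Exact Sampling Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to a factor $N^{o(1)}$, how many nodes of an $N$-node network must be crawled to estimate its clustering strength, whenever a polynomially small fraction of them suffices. The network follows a sparse degree-corrected block model with a fixed number of symmetric communities and independent power-law weights of exponent $\tau>2$. A crawler chooses nodes adaptively and sees their neighbor lists, but no labels. Let $\lambda\neq0$ be the fixed community strength. For $2<\tau\le3$, the required sample size is $N^{(\tau-2)^2/(\tau-1)+o(1)}$, whatever the value of $\lambda$. For $\tau>3$ and mean excess degree $d>1$, a polynomially small fraction suffices if and only if $d|\lambda|^{4(\tau-2)/(\tau-1)}>1$, and we give the exponent explicitly. Below the exponent, no crawler can tell the network from one without communities, even with unlimited computation. Above it, normalized edge or triangle counts taken around hubs are consistent.

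## 1 Introduction

Large networks are usually studied through samples, and their degrees are usually very uneven. A useful summary of community structure should cope with both facts.

Li, Yu and Jing [1] addressed the second with the normalized clustering coefficient
$$\hat\rho=\hat T\hat E^3/\hat V^3,$$
where $\hat E,\hat V,\hat T$ are the densities of edges, triplets and triangles. Under the degree-corrected block model (DCBM) [2], its population value determines the in-out ratio and does not depend on the degree distribution. They then compared seven sampling schemes empirically by how well each preserves this coefficient. No scheme won on every dataset.

Such a comparison cannot say whether a poor result is due to the scheme, to the statistic, or to a sample that is too small for any method. We therefore ask how large a sample has to be when both the scheme and the statistic may be chosen freely. For power-law networks the answer depends on the degree distribution, even though the quantity being estimated does not.

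With the whole network in hand, communities can be detected from small subgraphs when degrees grow [3]. At bounded degree, the threshold for two communities is the Kesten–Stigum condition $d\lambda^2>1$ [4, 5]. For adaptive queries, Goldreich and Ron [6] proved a $\sqrt N$ lower bound for testing expansion. Chiplunkar et al. [7] obtained $N^{1/2+\Omega(\varepsilon)}$ for a planted parity problem with noise $\varepsilon$ on regular graphs; see also [8]. Sublinear algorithms for well-clustered graphs appear in [7, 9, 10]. Beyond $\sqrt N$, these results leave a constant in the exponent unspecified, and they do not describe the effect of hubs. Exact recovery from noisy queries is studied in [11], and referral sampling of a DCBM with observed labels in [12].

Several ingredients below have earlier sources. Counting edges between spheres is the sphere comparison of Abbe and Sandon [13], whose sufficient conditions include a lower bound on $d\lambda^4$. Hubs have been sought as neighbors of random nodes [14] and as repeated entries of neighbor lists [15]. Expanding the likelihood ratio in centered edge variables is standard [16]. Our treatment of adaptivity is analogous to Fourier growth bounds for decision trees [17], which pay a logarithmic factor per variable. Here that factor has to be avoided on almost every edge.

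The contributions are the following.

- For $\tau>3$ and $d>1$, we find the exact sampling exponent and the threshold at which it drops below one.
- For $2<\tau\le3$, we find the exact exponent and show that it does not depend on the strength of the communities.
- The lower bounds hold for every adaptive crawler. For $\tau>3$ they cover samples with polynomially many cycles, in which hubs are met polynomially many times.

Section 2 gives the model, the estimators and the theorems. Section 3 discusses applications, and Section 4 concludes. All proofs are in Appendix A.

## 2 The sampling exponent

Fix $K\ge2$, $\tau>2$ and $-1/(K-1)<\lambda<1$, and write $s=\tau-2$. Each node $i\in[N]$ has a label $z_i$, uniform on $[K]$, and a weight $\theta_i$. All of these are independent. The weights have a fixed common law that is bounded away from zero and satisfies
$$\mathbb P(\theta>y)\sim c_0\,y^{1-\tau}\qquad(y\to\infty)$$
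for some $c_0>0$. Put $\psi(z,z')=K\mathbf 1\{z=z'\}-1$. Given the labels and weights, edges appear independently with
$$\mathbb P_\lambda(A_{ij}=1\mid\theta,z)=p_{ij}\bigl(1+\lambda\psi(z_i,z_j)\bigr),\qquad p_{ij}=\min\Bigl\{\frac{\theta_i\theta_j}{N},\frac1K\Bigr\}.$$
The cap keeps the probabilities below one. For $\tau>3$, with probability tending to one it is never reached. The in-out ratio and the population coefficient of [1] are
$$r=\frac{1+(K-1)\lambda}{1-\lambda},\qquad \rho=1+(K-1)\lambda^3 .$$
So for known $K$, estimating any one of $\lambda,r,\rho$ estimates the others. The value $\lambda=0$ means that there are no communities.

A *crawler with budget $Q$* queries at most $Q$ nodes, one at a time, and receives the neighbor list of each. It may query any node, and its choice may depend on all earlier answers and on independent randomness. The *sample* is the record of its queries and answers. Labels and weights are never observed.

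### 2.1 Under finite degree variance

Let $\tau>3$. The mean excess degree is $d=\mathbb E\theta^2$, and we assume $d>1$. For $\lambda\ne0$ put
$$\nu=\frac{\log(d\lambda^2)}{\log d},\qquad
\gamma=\begin{cases}
\dfrac{s}{2+2\nu(s-1)}, & \nu\ge\dfrac12,\\[2ex]
\dfrac{s-1+2\nu}{2\nu(s+1)}, & \dfrac{s-1}{2s}<\nu<\dfrac12,\\[2ex]
1, & \nu\le\dfrac{s-1}{2s}.
\end{cases}\tag{1}$$

**Theorem 1.** *Let $\tau>3$, $d>1$, $\lambda\neq0$ and $0<a<\gamma$. Uniformly over crawlers with budget $N^a$, the total variation distance between the laws of the sample under $\mathbb P_\lambda$ and $\mathbb P_0$ tends to zero.*

The matching crawler grows a snowball around the largest hub it can find. Let $n=\lfloor N^a/\log^2N\rfloor$. Fix disjoint sets $\mathcal T$ and $\mathcal U$ of $\lceil N/\log N\rceil$ and $n$ nodes.

1. Query $n$ nodes of $\mathcal T$ and all their neighbors in $\mathcal T$. Let $h$ be the queried node with the most neighbors in $\mathcal T$.
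2. Put $\mathcal L_0=\{h\}$. Let $\mathcal L_{\ell+1}$ consist of the neighbors of $\mathcal L_\ell$ outside $\mathcal T$, $\mathcal U$ and the layers already formed. Stop at the first $R$ with $|\mathcal L_R|\ge n$.
3. Query $\mathcal L_R$ and $\mathcal U$. With $e(S,S')=\sum_{u\in S,v\in S'}A_{uv}$, compute
$$\tilde\rho=\frac{e(\mathcal L_R,\mathcal L_R)\,e(\mathcal U,\mathcal U)}{e(\mathcal L_R,\mathcal U)^2},\qquad \hat\lambda=\Bigl(\frac{\tilde\rho-1}{K-1}\Bigr)^{1/(2R+1)} .$$

Return $\hat\lambda=0$ instead if $|\tilde\rho-1|\le\sqrt N\log N/n$, or if a step cannot be completed within the budget $N^a$. The procedure uses only $N$, $a$ and $K$.

**Theorem 2.** *Let $\tau>3$, $d>1$, $\lambda\ne0$ and $\gamma<a<1$. Then $\hat\lambda\to\lambda$ in probability under $\mathbb P_\lambda$, and $\hat\lambda\to0$ in probability under $\mathbb P_0$.*

To read (1), note that $N^a$ queries can find a hub of weight about $N^{x(a)}$, where
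$$x(a)=\min\{a/s,\ 1/(s+1)\}.$$
For $\nu>0$, the exponent $\gamma$ is the smaller of $1$ and the solution of
$$\nu a+(1-\nu)\,x(a)=\tfrac12. \tag{2}$$
In the first line of (1), the size of the hub is limited by the cost of finding it. In the second, the largest hubs have been found and the cost lies in the snowball. Finally,
$$\gamma<1\iff d\,|\lambda|^{4(\tau-2)/(\tau-1)}>1 .$$
This condition approaches $d\lambda^4>1$ as $\tau\to\infty$, and the Kesten–Stigum condition as $\tau\downarrow3$.

### 2.2 Under infinite degree variance

When $\tau\le3$, the nodes of very high degree carry enough triangles, and the only cost is that of locating them.

**Theorem 3.** *Let $2<\tau\le3$ and $\gamma=(\tau-2)^2/(\tau-1)$. The following hold for every fixed $\lambda$.*

*(a) If $0<a<\gamma$, then uniformly over crawlers with budget $N^a$, the total variation distance between the laws of the sample under $\mathbb P_\lambda$ and $\mathbb P_0$ tends to zero.*

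*(b) If $\gamma<a<1$, there is a crawler with budget $N^a$, depending only on $N,a,\tau$, that returns an induced subgraph whose normalized clustering coefficient converges in probability to $\rho$.*

For $\tau<3$, the crawler first finds a few medium-sized hubs and then queries their common neighbors.

## 3 Applications

### 3.1 Networks clustering

Suppose two networks have the same $N$, $K$ and weight law, and fixed nonzero strengths $\lambda_1\neq\lambda_2$. If $a<1$ exceeds both exponents, Theorems 2 and 3(b) separate them from samples of size $N^a$. If $a$ is below both exponents, each sample is asymptotically distributed as under $\mathbb P_0$, so no statistic separates them.

Since $\gamma$ is continuous in $\lambda$, it also follows that below the exponent no estimator is consistent throughout any interval around $\lambda$.

### 3.2 Network sampling

Node sampling, the three random walk schemes, forest fire sampling and snowball sampling in [1] are all crawlers. The lower bounds therefore apply to them, whatever statistic is computed from the sample. The table gives $\gamma$ for $K=2$, with $d=10$ when $\tau>3$.

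| | $\tau=2.5$ | $\tau=3$ | $\tau=3.5$ | $\tau=4$ | $\tau=5$ | $\tau=7$ |
|---|---|---|---|---|---|---|
| $r=2$ | 0.17 | 0.50 | 1 | 1 | 1 | 1 |
| $r=3$ | 0.17 | 0.50 | 0.65 | 0.75 | 0.88 | 1 |
| $r=9$ | 0.17 | 0.50 | 0.53 | 0.55 | 0.57 | 0.59 |

All entries with $\tau>3$ satisfy the Kesten–Stigum condition. Where the entry is $1$, even a sample of size $N^{0.99}$ is asymptotically useless.

## 4 Conclusion

In the symmetric power-law DCBM, the cost of measuring clustering strength has an exact exponent, attained by sampling around hubs. The results do not determine subpolynomial factors. When $\gamma=1$, they exclude every budget $N^a$ with $a<1$ and make no claim about larger budgets.

## Appendix A

"Whp" means with probability tending to one. The positive constants $c,C$ may change from line to line, but do not depend on $N$ or on the crawler. We write $f\lesssim g$ for $f\le g\log^CN$, and $\theta(S)=\sum_{v\in S}\theta_v$.

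The *type* of a node is $(\theta,z)$. A node is *discovered* once it is chosen for a query or appears in an answer. Let $\mathcal D$ be the final set of discovered nodes. The probability of a sample factorizes over its undiscovered nodes, which gives the following fact.

**(F)** Between queries, given the sample and the types of the discovered nodes, the types of the undiscovered nodes are i.i.d. Their density with respect to the prior is proportional to $\omega(\theta,z)$, the probability that a node of that type has no edge to a queried node.

**Lemma 1.** *Let $\tau>3$, let $\lambda$ be arbitrary, and let the budget be $N^a$. Then $\mathbb E\,\theta(\mathcal D)=O(N^a)$. For each $\varepsilon>0$, whp every node of $\mathcal D$ has weight at most $N^{x(a)+\varepsilon}$.*

*Proof.* Since $\omega$ decreases in $\theta$, the weight of an undiscovered node is stochastically below the prior. So among nodes heavier than $y$, a query of $u$ discovers an expected number at most $K\theta_u\mathbb E[\theta;\theta>y]$ and an expected total weight at most $K\theta_u\mathbb E[\theta^2;\theta>y]$.

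Let $W$ be the total weight of the queried nodes. Then
$$\mathbb EW\le N^a(y+\mathbb E\theta)+K\,\mathbb E[\theta^2;\theta>y]\,\mathbb EW .$$
A large constant $y$ gives $\mathbb EW=O(N^a)$, and the bound on discovered weight with $y=0$ gives the first claim. For $y=N^{a/s+\varepsilon}$, the expected number of discovered nodes heavier than $y$ is $O(N^ay^{-s})=o(1)$. Finally, whp no node at all is heavier than $N^{1/(s+1)+\varepsilon}$. ∎

### Proof of Theorem 1

We work under $\mathbb P_0$ and show that the likelihood ratio tends to one. Lemma 2 bounds it by a positive quantity in which observed edges enter through a maximum. Lemmas 3 and 4 control the geometry of the sample.

**Constants.** If $\nu<1/2$, then $\gamma>s/(s+1)$, and we may increase $a$ so that $x(a)=1/(s+1)$. By (2), and because $x(a)<1/2$, we can choose $\nu_1\in(\max\{\nu,0\},1)$ with
$$\nu_1a+(1-\nu_1)x(a)<\tfrac12, \tag{3}$$
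and with $\nu_1<1/2$ if $\nu<1/2$. Choose $d_1>d$ so close to $d$ that $\mu=d_1^{\nu_1-1}$ exceeds $\lambda^2$. Note that $\mu<1$. Put $\beta=\sqrt{\mu/\lambda^2}>1$ and $\kappa=\log^5N$.

**The expansion.** Condition on the weights and on the crawler's randomness. We may assume that exactly $\lfloor N^a\rfloor$ distinct nodes are queried. Split a query of $u$ into steps, each revealing one new pair $\{u,v\}$. This gives a predictable sequence of pairs $e_1,\dots,e_T$. Let $\Pi_t=\{e_1,\dots,e_t\}$, and let $G'$ be the graph on $[N]$ formed by all revealed edges.

If a step of the query of $u$ reveals an edge to an undiscovered node $v$, call it the *parent edge* of $v$. Parent edges form a rooted forest. All other revealed edges are *collisions*. We will use the following observation.

**(O)** A path without collisions climbs the forest to a *top* node and then descends. The edges from the top to either end are revealed before any collision at that end.

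Put $\xi_e=(A_e-p_e)/(1-p_e)$ and $\xi_H=\prod_{e\in H}\xi_e$. The conditional likelihood ratio of the sample is
$$L=\mathbb E_z\prod_{\{u,v\}\in\Pi_T}\bigl(1+\lambda\psi(z_u,z_v)\xi_{uv}\bigr)=1+\sum_{H\subseteq\Pi_T}\varphi(H)\xi_H .$$
Here $\varphi(\emptyset)=0$, and otherwise $\varphi(H)=\lambda^{|H|}\mathbb E_z\prod_{\{u,v\}\in H}\psi(z_u,z_v)$.

Expanding $\psi$ in the nontrivial characters of $\mathbb Z_K$ shows that the last expectation counts the nowhere-zero $\mathbb Z_K$-flows on $H$. It is therefore an integer, it vanishes if $H$ has a bridge, and it is at most $K^g$ if $H$ has cycle rank $g$.

For a set $J$ of pairs, a *configuration for $(J,t)$* consists of disjoint sets $M,F\subseteq\Pi_t\setminus J$ such that every pair in $F$ is an edge. Write $H=J\cup M\cup F$, and let $c(F)$ be the number of collisions in $F$. Call a node *special* if it lies in a pair of $M$ or has degree at least three in $H$. Let $n_t$ count the special nodes whose parent edge is revealed by time $t$. Define
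$$w_t(J,M,F)=\varphi(H)^2\beta^{|F|}\kappa^{|M|+c(F)+n_t},\qquad
U_t(J)=\sum_{M}\Bigl(\prod_{e\in M}p_e\Bigr)\max_F w_t(J,M,F).$$

**Lemma 2.** *Whp, $|L-1|\le4\sqrt{U_T(\emptyset)}$.*

*Proof.* Put
$$Z_t(J)=\sum_{H\subseteq\Pi_t\setminus J}\varphi(H\cup J)\xi_H,\qquad \Gamma(J)=\max_t\frac{|Z_t(J)|}{\sqrt{U_t(J)}} .$$
If $U_t(J)=0$ then $Z_t(J)=0$, and we read the ratio as zero. Let $q=\lceil\log^2N\rceil$. We prove $\|\Gamma(J)\|_q\le2$ for every deterministic $J$, by downward induction on $|J|$. Since $Z_T(\emptyset)=L-1$, Markov's inequality then gives the lemma.

If $J$ contains all pairs, then $\Gamma(J)\le1$. Otherwise let $\Gamma_+=\max_{e\notin J}\Gamma(J+e)$, so that $\|\Gamma_+\|_q\le2N^{2/q}=2+o(1)$. Put $Y_t=Z_{t-1}(J+e_t)$ and $y_t=\sqrt{U_{t-1}(J+e_t)}$, with both equal to zero if $e_t\in J$. These are predictable, and
$$Z_t(J)-Z_{t-1}(J)=\xi_{e_t}Y_t,\qquad |Y_t|\le\Gamma_+y_t .$$

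Call $t$ a *leaf time* if $e_t$ is the parent edge of a node of degree one in $J$. The process $U_t=U_t(J)$ is nondecreasing and has four further properties.

- (a) $v_t^2:=\sum_{i\le t}p_{e_i}y_i^2\le U_t/\kappa$.
- (b) If $e_t$ is an edge, then $y_t^2\le U_t/\beta$.
- (c) If $e_t$ is an edge and $t$ is not a leaf time, then $y_t^2\le U_t/\kappa$.
- (d) If $t$ is a leaf time, then $U_{t-1}\le U_t/\kappa$.

For (a), send a configuration $(M,F)$ for $(J+e_i,i-1)$ to the configuration $(M+e_i,F)$ for $(J,t)$. Its weight gains a factor of at least $\kappa$. The set $M+e_i$ determines $i$, because $e_i$ is its last revealed pair.

For (b), send $(M,F)$ to $(M,F+e_t)$. The same map proves (c) when $e_t$ is a collision. Suppose instead that $e_t$ is the parent edge of $v$. Then $v$ has no earlier revealed edge, so it does not meet $F$. If $\varphi(H)\ne0$, then $H$ has no node of degree one. As $\deg_Jv\ne1$, the node $v$ either meets $M$ or has degree at least three in $H$. So $v$ is counted in $n_t$ but not in $n_{t-1}$, which proves (c).

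In (d), the new node has degree one in $J$ and does not meet $F$. It must meet $M$ if $\varphi(H)\neq0$, so the same gain occurs.

For $\Lambda>0$, consider the martingale
$$X_t^\Lambda=\sum_{i\le t}\xi_{e_i}Y_i\,\mathbf 1\{y_i\le\Lambda,\ v_i\le\Lambda\}.$$
Since $p_e\le1/2$, its increments are at most $\Gamma_+\Lambda$ in absolute value, and its predictable quadratic variation is at most $2\Gamma_+^2\Lambda^2$. The Burkholder–Rosenthal inequality [18] states that, for a martingale started at zero and $q\ge2$,
$$\bigl\|\max_t|X_t|\bigr\|_q\le Cq\Bigl(\bigl\|\langle X\rangle_T^{1/2}\bigr\|_q+\bigl\|\max_t|X_t-X_{t-1}|\bigr\|_q\Bigr)$$
with an absolute constant $C$. Hence $\|\max_t|X_t^\Lambda|\|_q\le Cq\Lambda$.

Every positive value of $U_t$ satisfies $|\log U_t|=O(N^2\log N)$. So a deterministic set of at most $N^3$ powers of two covers all the scales needed below. Let $\Xi$ be the maximum of $|X_t^\Lambda|/\Lambda$ over these $\Lambda$ and all $t$. Then $\|\Xi\|_q\le CqN^{3/q}\le Cq$.

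Fix $t$ with $U_t>0$, and choose $\Lambda$ with $\sqrt{U_t/\kappa}\le\Lambda<2\sqrt{U_t/\kappa}$. Let $t_0$ be the last leaf time up to $t$, or $0$ if there is none. For $t_0<i\le t$, property (a) gives $v_i\le\Lambda$. If $y_i>\Lambda$, then (c) shows that $e_i$ is not an edge, so $|\xi_{e_i}|\le2p_{e_i}$. Therefore
$$|Z_t(J)-Z_{t_0}(J)|\le|X_t^\Lambda-X_{t_0}^\Lambda|+2\Gamma_+\sum_{i\le t}\frac{p_{e_i}y_i^2}{\Lambda}\le2\Lambda(\Xi+\Gamma_+).$$
If $t_0=0$, then $|Z_{t_0}(J)|\le\sqrt{U_t}$. Otherwise (b) and (d) give
$$|Z_{t_0}(J)|\le\bigl(\kappa^{-1/2}\Gamma(J)+\beta^{-1/2}\Gamma_+\bigr)\sqrt{U_t}.$$
Combining these bounds,
$$\Gamma(J)\le\max\{1,\beta^{-1/2}\Gamma_+\}+\kappa^{-1/2}\bigl(\Gamma(J)+4\Xi+4\Gamma_+\bigr).$$
All norms are finite, because the conditional probability space is finite. Since $q/\sqrt\kappa\to0$, we get $\|\Gamma(J)\|_q\le\max\{1,2\beta^{-1/2}\}+o(1)\le2$ for large $N$, uniformly in $J$. ∎

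Let $B_j(S)$ be the set of nodes within distance $j$ of $S$ in $G'$.

**Lemma 3.** *There are constants $\delta\in(0,1/4)$ and $c_1,k_0>0$ such that, with $V=N^{1-4\delta}$ and $\ell_0=\lfloor c_1\log N\rfloor$, the following hold whp.*

*(i) For every nonempty $S\subseteq\mathcal D$ and every $j\ge0$, $\ \mu^j\theta(B_j(S))\le\sqrt{V|S|}$.*

*(ii) For all nonempty $S,S'$ and all $j,j'$, consider the edges $\{u,v\}$ such that, just before the edge was revealed, $u$ was within distance $j$ of $S$ and $v$ was within distance $j'$ of $S'$ in the revealed graph. Their number is at most*
$$3(|S|+|S'|)\log N+2\,\theta(B_j(S))\,\theta(B_{j'}(S'))/N .$$

*(iii) $G'$ has no cycle of length at most $\ell_0$. Each path in $G'$ of length at most $\ell_0$ contains at most $k_0$ collisions.*

*Proof.* Fix $s'\in(1,s)$ close to $s$ and a small $\varepsilon>0$. Put $X=N^{x(a)+\varepsilon}$ and $W=N^a\log N$. By Lemma 1, whp $\theta(\mathcal D)\le W$ and all discovered weights are at most $X$. By the law of large numbers, we may assume that
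$$\sum_v\theta_v^2\le d_1N,\qquad\sum_v\theta_v^{s'+1}\le CN. \tag{4}$$

*A growth bound.* Explore the whole graph breadth first from a fixed set $S$, entering only nodes of weight at most $y$. Let $\Theta_j$ be the weight of layer $j$. For $0\le u\le1$,
$$\mathbb E\bigl[e^{u\Theta_{j+1}/y}\mid\text{layers up to }j\bigr]\le\exp\Bigl(\frac{\Theta_j}N\sum_{\theta_v\le y}\theta_v\bigl(e^{u\theta_v/y}-1\bigr)\Bigr)\le e^{d_1u(1+u)\Theta_j/y}.$$
Iterate from $u=cd_1^{-j}$. For small $c$, the factors $1+u$ have product at most $2$. Thus $\mathbb E\exp(cd_1^{-j}\Theta_j/y)\le\exp(2c\,\theta(S)/y)$. With probability at least $1-Ne^{-\zeta}$, it follows that
$$\Theta_0+\dots+\Theta_j\le Cd_1^j\bigl(\theta(S)+y\zeta\bigr)\quad\text{for all }j. \tag{5}$$

*Proof of (i).* For $1\le m\le N$ put $y_m=\min\{X,(N/m)^{1/(s'+1)}\}$. Let $S$ consist of $m$ nodes of weight at most $X$, and let $S^+=S\cup\{v:y_m<\theta_v\le X\}$. By (4), $\theta(S^+)\le Cmy_m$.

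After its last visit to $S^+$, a path in $G'$ from $S$ meets only weights at most $y_m$. Apply (5) to $S^+$ with $y=y_m$ and $\zeta=(m+3)\log N$, and take a union bound over $m$ and $S$. Whp, for all $S\subseteq\mathcal D$ with $m=|S|$,
$$\theta(B_j(S))\lesssim\min\{N^a,\ d_1^jmy_m\}\le N^{\nu_1a}(d_1^jmy_m)^{1-\nu_1}.$$
Since $\mu=d_1^{\nu_1-1}$, this gives
$$\mu^{2j}\theta(B_j(S))^2/m\lesssim N^{2\nu_1a}\,m^{1-2\nu_1}\,y_m^{2-2\nu_1}.$$

If $\nu\ge1/2$, the right side is at most $N^{2\nu_1a}X^{2-2\nu_1}$. If $\nu<1/2$, bound $y_m$ by $(N/m)^{1/(s'+1)}$. The result is a power of $m$, so it is largest at $m=1$ or $m=N$. The exponents of $N$ at these two points are
$$2\nu_1a+\frac{2-2\nu_1}{s'+1}\qquad\text{and}\qquad1-2\nu_1(1-a).$$
By (3), the exponents in both cases are below one when $\varepsilon$ and $s-s'$ are small. This proves (i).

*Proof of (ii).* Fix $S,S',j,j'$. The distance condition on a step is predictable. Let $\mathcal N$ count the edges found at such steps, and let $P$ be the sum of $p_e$ over those steps. Then $\mathbb Ee^{\mathcal N-2P}\le1$ and $P\le\theta(B_j(S))\theta(B_{j'}(S'))/N$. So the bound fails with probability at most $N^{-3(|S|+|S'|)}$. Sum over the sets and over $j,j'<N$.

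*Proof of (iii).* Put $\eta=(1-a)/5$. Call a node *heavy* if its weight exceeds $N^\eta$, and *light* otherwise. By (4),
$$\epsilon_1:=\frac1N\sum_{v\text{ heavy}}\theta_v^2\le CN^{-\eta(s'-1)}.$$
Choose $c_1$ so that $d_1^{\ell_0}\le N^{\eta\min\{1,(s'-1)/2\}}$, and call a path or cycle *short* if its length is at most $\ell_0$.

In the whole graph, the expected number of short cycles through a heavy node is $O(\epsilon_1d_1^{\ell_0})=o(1)$. The expected number of short paths with at least $k$ heavy interior nodes is $O(N\ell_0^k\epsilon_1^kd_1^{\ell_0})$, which is $o(1)$ for a large constant $k$. So it suffices to treat cycles and paths of light nodes. For the rest of the proof, distances refer to the revealed graph on light nodes.

Call a step *good* if, just before it, the discovered weight is at most $W$ and every ball of radius $\ell_0$ has weight at most $N^{3\eta}$. Good steps are predictable and form an initial segment. By (5), whp all steps are good. The sum of $p_e$ over the good steps that could close a short light cycle is at most $WN^{3\eta}/N=o(1)$. This proves the claim about cycles.

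When a collision between light nodes occurs at a good step, give it a *rank*. The rank is one plus the largest rank of an earlier collision then within distance $\ell_0$ of it, or one if there is no such collision. Let $m_j$ count the collisions of rank at least $j$.

A good step that could create rank above $j$ has one endpoint near such a collision and its other endpoint discovered. Hence
$$\mathbb Em_{j+1}\le\frac{2N^{3\eta}W}{N}\,\mathbb Em_j\le N^{-\eta}\,\mathbb Em_j .$$
Since $m_1\le N^2$, whp all ranks are at most $k_1=\lceil3/\eta\rceil$.

By (O), the last revealed collision on a short light path outranks all the others on that path. Removing it and using induction shows that the path has fewer than $2^{k_1}$ collisions. ∎

Let $\ell_1=\lceil9\log N/\log(1/\mu)\rceil$.

**Lemma 4.** *On the event of Lemma 3,*
$$\sum_\pi\theta_{u}\theta_{v}\,\mu^{|\pi|}\lesssim V,$$
*where $\pi$ ranges over the oriented paths in $G'$ with ends $u,v\in\mathcal D$ and length $0\le|\pi|\le\ell_1$.*

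*Proof.* By Lemma 3(iii), such a path has a bounded number $k$ of collisions. They divide it into $k+1$ forest segments. The *pattern* of the path records $k$, the lengths of the ascent and descent in each segment, and the order in which its collisions were revealed. There are $\lesssim1$ patterns, so we fix one, of length $\ell$.

Let $\mathcal P$ consist of the paths with this pattern, with each end $u$ decorated by an integer in $[1,\lceil\theta_u\rceil]$. We must show that $|\mathcal P|\mu^\ell\lesssim V$.

A member of $\mathcal P$ is determined by its decorated ends $f_0,f_{k+1}$ and its oriented collisions $f_1,\dots,f_k$, listed along the path. In particular $|\mathcal P|\le N^C$. Let $t_0,\dots,t_k$ be the tops of its segments. The top $t_i$ is a function of $f_i$, and also a function of $f_{i+1}$.

By dyadic pigeonholing, there are numbers $m_i$ and a subfamily $\mathcal P'$ with $|\mathcal P|\lesssim|\mathcal P'|$ such that each member of $\mathcal P'$ shares its $i$th top with between $m_i$ and $2m_i$ members of $\mathcal P$. Let $S_i$ and $E_i$ be the sets of values of $t_i$ and $f_i$ on $\mathcal P'$. Then $|S_i|\le|\mathcal P|/m_i$. So under the uniform law on $\mathcal P'$, each value of $t_i$ has probability $\lesssim1/|S_i|$. Shannon entropy satisfies
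$$\log|\mathcal P'|\le\mathrm{Ent}(f_0)+\sum_{i=0}^k\mathrm{Ent}(f_{i+1}\mid t_i)=\sum_{i=0}^{k+1}\mathrm{Ent}(f_i)-\sum_{i=0}^k\mathrm{Ent}(t_i).$$
Consequently
$$|\mathcal P|\lesssim\frac{\prod_{i=0}^{k+1}|E_i|}{\prod_{i=0}^k|S_i|}. \tag{6}$$

Initially regard each segment as a *block* whose *apex* is its top. Treat the collisions in the order in which they were revealed. When $f_i$ is treated, let $S,S'$ be the value sets of the apexes of its two adjacent blocks. Let $j,j'$ be the distances along the path from these apexes to $f_i$.

The two stretches from the apexes to $f_i$ contain only collisions treated earlier. By (O), they were revealed before $f_i$. So Lemma 3(ii) gives
$$|E_i|\lesssim\max\{|S|,|S'|\}\qquad\text{or}\qquad|E_i|\lesssim\theta(B_j(S))\,\theta(B_{j'}(S'))/N. \tag{7}$$
In the first case, merge the two blocks and keep the apex with the smaller value set. In (6), cancel $|E_i|$ against the larger value set. In the second case, make $f_i$ a permanent boundary.

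A later merge can only move an apex away from a permanent boundary of its block. Suppose it moves by $j''$ steps, to a position with value set $S''$. Every node of $S$ lies on a member of $\mathcal P'$, so $B_j(S)\subseteq B_{j+j''}(S'')$. Hence the second bound in (7) remains valid for the final apexes.

The sets $E_0$ and $E_{k+1}$ have size at most $C\theta(B_j(S))$, where $S$ and $j$ refer to the apex of the first or last block. Suppose $b$ blocks remain. A block whose apex has value set $S$, at distances $j,j'$ from the two ends of the block, contributes
$$\mu^{j+j'}\,\theta(B_j(S))\,\theta(B_{j'}(S))/|S|\le V$$
by Lemma 3(i). Each of the $b-1$ boundaries contributes $1/N$. Therefore $|\mathcal P|\mu^\ell\lesssim V^b/N^{b-1}\le V$. ∎

*Proof of Theorem 1.* We show that $U_T(\emptyset)=o(1)$ when (4) and the conclusions of Lemma 3 hold. Only configurations with $H=M\cup F$ nonempty and bridgeless contribute. Put $k=|M|$.

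*Removing the logarithmic factors.* At each node, fix a cyclic order of its edges in $F$. Let an oriented edge entering a node be followed by the next edge leaving it. This defines a permutation of the $2|F|$ oriented edges, which reverses direction only at leaves of $F$. There are at most $2k$ leaves.

From each oriented edge, follow the permutation for $\ell_0$ edges. By Lemma 3(iii), this walk splits at its reversals into paths, each with at most $k_0$ collisions. Summing over the starting edge gives $2\ell_0c(F)\le k_0(2|F|+2k\ell_0)$. Thus
$$c(F)\le k_0\bigl(|F|/\ell_0+k\bigr).$$

The cycle rank of $H$ is at most $g=k+c(F)$. Since $H$ has no leaves, at most $2g$ of its nodes have degree three or more, and so $n_T\le4g$. For large $N$,
$$w_T(\emptyset,M,F)\le\kappa^{6g}(\beta\lambda^2)^{|F|}\le\kappa^{6(k_0+1)k}\mu^{|F|}, \tag{8}$$
because $\kappa^{6k_0/\ell_0}\le\beta$. If $k=0$, then $F$ contains a cycle, so this term of $U_T(\emptyset)$ is at most $\mu^{\ell_0}=o(1)$.

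*Pairing the endpoints.* Let $k\ge1$. Call the $2k$ endpoints of the pairs in $M$, counted with multiplicity, *marks*. Define
$$\alpha(v)=\begin{cases}\theta_vN^{-1/2+\delta},&v\in\mathcal D,\\ \theta_vN^{-1/2-\delta},&v\notin\mathcal D.\end{cases}$$
Each revealed pair has an endpoint in $\mathcal D$. So $\prod_{e\in M}p_e$ is at most the product of $\alpha$ over the marks.

No component of the graph $([N],F)$ has exactly one mark, since the corresponding pair would be a bridge of $H$. In a spanning tree of each component, join the marks in pairs by edge-disjoint paths, leaving one mark out if their number is odd. A pairing of minimum total length has this property. Join the leftover mark to the union of these paths by a shortest path in the tree.

Discard the pairing paths longer than $\ell_1$. Each has $\mu^{|\pi|}\le N^{-9}$ and accounts for at most three marks. Let $\pi_1,\dots,\pi_i$ be the remaining pairing paths, and let $S$ be their set of nodes, so that $|S|\le k(\ell_1+1)$. Then
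$$\mu^{|F|}\le\prod_{l=1}^i\mu^{|\pi_l|}\prod_{\text{other marks }v}\bigl(\mu^{\operatorname{dist}_{G'}(v,S)}+N^{-3}\bigr).$$

*Summation.* Undiscovered nodes are isolated in $G'$, and $\sum_{v\notin\mathcal D}\alpha(v)^2\le d_1N^{-2\delta}$. Put $\epsilon_2=N^{-2\delta}\log^CN$ with $C$ large. Then
$$\sum_{|\pi|\le\ell_1}\alpha(u)\alpha(v)\mu^{|\pi|}\le\epsilon_2,\qquad
\sum_v\alpha(v)\bigl(\mu^{\operatorname{dist}_{G'}(v,S)}+N^{-3}\bigr)\le\sqrt{k\epsilon_2},$$
where $u,v$ in the first sum are the ends of $\pi$. The first bound follows from Lemma 4. For the second, apply Lemma 3(i) to $S\cap\mathcal D$ for each $j\le\ell_1$, and Cauchy–Schwarz to $S\setminus\mathcal D$. The remaining terms total $O(N^{-2})$.

Each $M$ has at least $k!$ listings as a sequence of $2k$ marks. There are at most $\binom{2k}{2i}(2k)^i$ ways to choose $i$ disjoint pairs of positions in such a sequence. Summing first over the other marks and then over the paths gives
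$$\sum_{|M|=k}\Bigl(\prod_{e\in M}p_e\Bigr)\max_F\mu^{|F|}\le\frac1{k!}\sum_{i=0}^k\binom{2k}{2i}(2k\epsilon_2)^i(k\epsilon_2)^{k-i}\le(8e\,\epsilon_2)^k,$$
where the maximum is over those $F$ for which $M\cup F$ is bridgeless. By (8),
$$U_T(\emptyset)\le\mu^{\ell_0}+\sum_{k\ge1}\bigl(8e\,\kappa^{6(k_0+1)}\epsilon_2\bigr)^k=o(1).$$
Lemma 2 now gives $L\to1$ in $\mathbb P_0$-probability. The total variation distance is at most $\mathbb E_0(1-L)_+$, which tends to zero. Every estimate was uniform in the crawler. ∎

### Proof of Theorem 2

Since $\gamma<a<1$, we have $d\lambda^2>1$ and $a>1/2$. Write $x=x(a)$. By (2), for small $\varepsilon>0$,
$$\nu a+(1-\nu)(x-\varepsilon)>\tfrac12. \tag{9}$$

*The hub.* Step 1 uses $O_P(n)$ queries. Put $y=N^{x-\varepsilon/2}$, and condition on the types of the $n$ initial nodes. Each other node of $\mathcal T$ independently has weight at least $y$ and is adjacent to an initial node with probability at least $cy^{-s-1}\min\{1,ny/N\}$. The expected number of such nodes tends to infinity, so whp one exists.

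By Chernoff's bound, whp every node $v$ has between $c\theta_v/\log N-C\log N$ and $C\theta_v/\log N+C\log N$ neighbors in $\mathcal T$. Hence $\theta_h\ge N^{x-\varepsilon}$ whp.

By Lemma 1, whp the run is unchanged if all weights above $X=N^{x+\varepsilon}$ are replaced by zero. We make this replacement. For small $\varepsilon$ we have $X=o(\sqrt N)$, so the cap in $p_{ij}$ is inactive. Since $\mathbb E\theta^{2+c}<\infty$ for some $c>0$, the truncated third moment is $m_3=O(X^{1-c})$. Decreasing $\varepsilon$ and $c$, we obtain $m_3\le N^{-c}\theta_h$.

*The layers.* Choose vectors $\chi(1),\dots,\chi(K)\in\mathbb R^{K-1}$ with $\langle\chi(z),\chi(z')\rangle=\psi(z,z')$. For uniform $z$, the vector $\chi(z)$ has mean zero and identity covariance. Put
$$\Theta_\ell=\theta(\mathcal L_\ell),\qquad\Sigma_\ell=\sum_{u\in\mathcal L_\ell}\theta_u\chi(z_u),\qquad\bar\Theta_\ell=\sum_{j\le\ell}\Theta_j,\qquad\bar\Sigma_\ell=\sum_{j\le\ell}|\Sigma_j| .$$
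Let $\mathbb E_\ell$ denote expectation given the graph and types on $\mathcal T$, and the layers up to $\ell$ with their types. We use it while $\bar\Theta_\ell\le N^a$ and the squared weights in the layers sum to at most $2dN$. The second condition holds throughout whp.

As in (F), the remaining nodes outside $\mathcal T\cup\mathcal U$ are conditionally i.i.d., and the normalizing constant of their density is $1+O(N^{a-1})$. For a type $(\theta,z)$, put
$$I_\ell=\frac\theta N\sum_{j\le\ell}\bigl(\Theta_j+\lambda\langle\Sigma_j,\chi(z)\rangle\bigr),\qquad\zeta=\min\{1,\theta N^{a-1}\}.$$
The probability that this type has an edge to $\mathcal L_\ell$ and none to the earlier layers is $e^{-I_{\ell-1}}-e^{-I_\ell}+O(\theta^2/N)$. Differentiating in $\lambda$, with the layers held fixed, gives
$$e^{-I_{\ell-1}}-e^{-I_\ell}=f(\theta)+\frac{\theta\lambda}N\langle\Sigma_\ell,\chi(z)\rangle+O\Bigl(\frac{\theta\zeta\bar\Sigma_\ell}N\Bigr).$$
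Here $f(\theta)=(1+O(\zeta))\,\theta\Theta_\ell/N$ does not depend on $z$. Also $\mathbb E[\theta^2\zeta]=O(N^{-c})$.

Put $d_N=d(1-|\mathcal T|/N)$. Integrate against $\theta$, $\theta\chi(z)$ and $1$, and use $m_3\le N^{-c}\theta_h$. This gives
$$\begin{aligned}
\mathbb E_\ell\Theta_{\ell+1}&=d_N\Theta_\ell+O(N^{-c}\bar\Theta_\ell),\\
\mathbb E_\ell\Sigma_{\ell+1}&=d_N\lambda\Sigma_\ell+O(N^{-c}\bar\Sigma_\ell),\\
\mathbb E_\ell|\mathcal L_{\ell+1}|&=(\mathbb E\theta+o(1))\Theta_\ell+O(N^{-c}\bar\Theta_\ell).
\end{aligned}$$
All three conditional variances are $O(m_3\Theta_\ell)=O(N^{-c}\theta_h\Theta_\ell)$.

By Chebyshev's inequality and a union bound over $O(\log N)$ layers, whp every deviation from these means is $O(N^{-c/4}\sqrt{\theta_h\Theta_\ell})$. Since $d_N|\lambda|>\sqrt{d_N}$ and $d_N\to d>1$, induction shows that each layer adds a relative error of $O(N^{-c/4})$. Thus whp, uniformly while $\theta_hd^\ell\le n\log N$,
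$$\Theta_\ell=\theta_hd_N^\ell(1+o(1)),\qquad\Sigma_\ell=\theta_h(d_N\lambda)^\ell\bigl(\chi(z_h)+o(1)\bigr),\qquad|\mathcal L_{\ell+1}|\asymp\Theta_\ell .$$
In this range $d_N^\ell\asymp d^\ell$ and $\bar\Theta_\ell<N^a$. So $R$ exists, $\Theta_R\asymp\theta_hd^R\asymp n$, and the budget is respected. The statements about $\Theta_\ell$ and $|\mathcal L_\ell|$ also hold under $\mathbb P_0$.

*The statistic.* Write $\Sigma(S)=\sum_{u\in S}\theta_u\chi(z_u)$. The types in $\mathcal U$ are independent of the layers, so $\theta(\mathcal U)\asymp n$ whp and $\Sigma(\mathcal U)=O_P(\sqrt n)$. No pair inside $\mathcal L_R\cup\mathcal U$ was used to define the layers. Hence, for $S,S'\in\{\mathcal L_R,\mathcal U\}$,
$$N\,e(S,S')=\theta(S)\theta(S')+\lambda\langle\Sigma(S),\Sigma(S')\rangle+O_P(n\sqrt N).$$
The missing diagonal terms are $O_P(N)$ and are absorbed in the error. So are the inner products involving $\Sigma(\mathcal U)$. Therefore
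$$\tilde\rho=1+(K-1)\lambda^{2R+1}(1+o_P(1))+O_P(\sqrt N/n).$$
Under $\mathbb P_0$ the middle term is absent, so $\hat\lambda=0$ whp. Under $\mathbb P_\lambda$, inequality (9) gives
$$n\lambda^{2R}\asymp n^\nu\theta_h^{1-\nu}\ge N^{1/2+c}.$$
The middle term then dominates both the error and the cutoff, and $\hat\lambda\to\lambda$. ∎

### Proof of Theorem 3

*Part (a).* Choose $s'\in(0,s)$ with $a(1+s')/s'^2<1$. We compare the crawl with an ideal one, defined as follows.

- A queried node that was undiscovered receives a type from the prior.
- A query of $u$ returns its parent, if it has one, and a Poisson process of new neighbors. Their intensity is $\theta_u\theta(1+\lambda\psi(z_u,z))$ with respect to the prior.
- New neighbors receive uniformly random unused names.

After summing over $z$, the intensity depends on neither $\lambda$ nor $z_u$. So the law of the ideal sample does not depend on $\lambda$.

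In the ideal crawl, given the sample so far, the weight of the next queried node has either the prior law or its size-biased version. Both have a finite moment of order $s'<1$. Since $(\sum\theta_v)^{s'}\le\sum\theta_v^{s'}$, the total queried weight is $O_P(N^{a/s'})$, and so is the number of discovered nodes. The same inequality then bounds the total discovered weight. Thus whp the queried and discovered weights are at most
$$W=N^{a/s'}\log N\qquad\text{and}\qquad W'=N^{a/s'^2}\log N .$$

Couple the two crawls, including the types of discovered nodes, as long as these bounds hold. By (F), querying an undiscovered node gives a type within total variation distance $O(W/N)$ of the prior. In a query of $u$, there are three further sources of error.

- A new edge to a discovered node has probability $O(\theta_uW'/N)$.
- The new neighbors form a binomial point process. Replacing it by the Poisson process with the same intensity costs $O(\theta_u^2/N)$.
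- That intensity differs from the ideal one because of $\omega$, the cap and the used names. The $L^1$ distance is at most
$$C\theta_u\bigl(W'/N+\mathbb E[\theta\min\{1,\theta W/N\}]\bigr)\le C\theta_u\bigl(W'/N+(W/N)^{s'}\bigr).$$

The errors sum to $O(WW'/N+W(W/N)^{s'})$, which is $o(1)$ by the choice of $s'$. This proves (a).

*Part (b).* Let $n=\lfloor N^a/\log^2N\rfloor$. Since $\max_v\theta_v=o_P(N)$, the law of large numbers and Chernoff's bound give two facts whp. Every node has degree at most $C(\theta_v+\log N)$. Uniformly over nodes of weight at least $N^c$, the degree is $(1+o(1))\theta_v\mathbb E\theta$. The same holds, with a factor $1/2$, for degrees into a fixed half of the nodes.

*The case $\tau<3$.* Choose $b_0$ slightly above $s/(s+1)$, so that
$$b_0<\min\{1/2,\ a/s\},\qquad(s+1)b_0-s<a .$$
Choose $b\in(1-b_0,\,1/(s+1))$, so that $b>1/2$. Let $\mathcal T$ be a fixed half of the nodes. The crawler proceeds as follows.

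1. Query $n$ nodes of $\mathcal T$ and their neighbors in $\mathcal T$. Select $\lceil\log^2N\rceil$ queried nodes with between $N^{b_0}$ and $2N^{b_0}$ neighbors in $\mathcal T$.
2. Query every node outside $\mathcal T$ that is adjacent to at least two selected nodes. Return the subgraph induced by those of degree at least $N^b$.

By the counting argument used for the hub in Theorem 2, whp step 1 has at least $c\min\{N^{1-(s+1)b_0},\,nN^{-sb_0}\}$ candidates. This is a positive power of $N$. The selected weights are of order $N^{b_0}$, and the selection depends only on the graph inside $\mathcal T$. The conditional expected cost of step 2 is therefore
$$\lesssim N\,\mathbb E\min\{1,\theta N^{b_0-1}\}^2=O\bigl(N^{(s+1)b_0-s}\bigr),$$
so whp the budget is respected.

A node outside $\mathcal T$ of weight at least $cN^b$ is adjacent to each selected node with probability bounded below. So whp all such nodes are queried. For any fixed $\varepsilon>0$, the returned set then lies between the two sets
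$$\{v\notin\mathcal T:\ \theta_v\ge(1\pm\varepsilon)N^b/\mathbb E\theta\}.$$
Their sizes tend to infinity and have ratio $1+O(\varepsilon)$. They depend only on the weights, and on them $p_{ij}=1/K$ because $b>1/2$. By the law of large numbers, their edge, triplet and triangle densities converge to $1/K$, $1/K^2$ and $\rho/K^3$. Letting $\varepsilon\to0$ gives $\hat\rho\to\rho$.

*The case $\tau=3$.* Here $a>1/2$. Choose $1-a<b<b'<1/2$. Query $n$ nodes and all their neighbors, at cost $O_P(n)$. Whp this includes every node of weight at least $cN^b$. Return the subgraph induced by the queried nodes with degree in $[N^b,N^{b'}]$.

This set lies between two sets defined by intervals of weights, whose endpoints differ by factors $1+O(\varepsilon)$. For either set, put $\sigma_i=N^{-1}\sum\theta_v^i$. By the tail assumption and Chebyshev's inequality, $\sigma_1\asymp N^{-b}$ and $\sigma_2\asymp\log N$. Each changes by a factor $1+O(\varepsilon)$ between the two sets.

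Given the weights, the ordered counts of edges, triplets and triangles in such a set have means asymptotic to
$$N\sigma_1^2,\qquad N\sigma_1^2\sigma_2,\qquad\rho\,\sigma_2^3 .$$
By symmetry of the labels, copies sharing at most one node are uncorrelated. Given one copy, the expected number of copies sharing at least two of its nodes is $O(1)$ for edges and triangles, and $O(N^{b'-b})$ for triplets. Each is negligible compared with the corresponding mean, since $b+b'<1$. So all three counts concentrate.

The counts are monotone in the node set, so letting $\varepsilon\to0$ transfers these asymptotics to the returned subgraph. Therefore
$$\hat\rho=(1+o_P(1))\,\frac{\rho\sigma_2^3\,(N\sigma_1^2)^3}{(N\sigma_1^2\sigma_2)^3}\to\rho .\qquad∎$$
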